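\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Lip}{\mathrm{Lip}\,}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Ex}{Example}
\newtheorem{Rem}{Remark}
\newtheorem{Def}{Definition}
\newenvironment{proofl}{\par\noindent\textbf{Proof of the lemma.} }{\hfill$\square$\par\medskip}

\title{The critical weak dependence rate\\ for the extremes of stationary time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the weak dependence rates required by Doukhan, Prohl and Robert (2011) for the sample maximum are optimal, and describes what happens beyond them. The marginal law is continuous, has a finite mean and is attracted to an extreme value law of index $\gamma<1$. If $\rho(r)$ is the expected excess over its $(1-1/r)$-quantile, their conditions amount to $\eta=o(\rho)$ or $\lambda=o(\rho^2)$. With $O$ in place of $o$, the limit need not be an extreme value law. With any additional factor tending to infinity, weakly dependent sequences asymptotically reproduce the exceedance counts of \emph{every} stationary sequence with that marginal, at levels exceeded with probability of order $1/n$. We also find the optimal exponents for the existence of phantom distribution functions under H\"older marginals, and give an application to subsampling.
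\end{abstract}

\section{Introduction}

Leadbetter (1974) \cite{L} extended the extremal types theorem to stationary sequences satisfying his condition $D$, which follows from strong mixing at any rate. Doukhan, Prohl and Robert (2011) \cite{DPR} studied maxima under the weak dependence of Doukhan and Louhichi (1999) \cite{DL}, in order to apply the subsampling method of Bertail \textit{et al.} (2004) \cite{BHPW} to non-mixing series. Their Theorem 5 does require a rate. For a uniform marginal, which is the case in their motivating example, the requirement amounts to
\begin{equation}
\eta(r)=o(r^{-2})\qquad\mbox{or}\qquad\lambda(r)=o(r^{-4}).\label{unif}
\end{equation}
Doukhan, Jakubowski and Lang (2015) \cite{DJL} then gave polynomial rates ensuring the existence of a phantom distribution function in the sense of O'Brien (1987) \cite{Ob}. In both papers the rates arise when indicators are approximated by Lipschitz functions, so they could be an artefact of the proofs. We know of no earlier matching lower bound.

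We prove that these rates mark an abrupt transition. For a uniform marginal, replacing $o$ by $O$ in (\ref{unif}) already destroys the extremal types theorem. Our main result concerns the rates
\[
\eta(r)=O(\omega(r)r^{-2})\qquad\mbox{and}\qquad\lambda(r)=O(\omega(r)r^{-4}),
\]
where $\omega(r)\to\infty$ arbitrarily slowly. These rates imply nothing about limits of exceedance counts, at levels $1-\tau/n$, beyond what stationarity implies. Every stationary sequence with uniform marginal, even a deterministic or non-ergodic one, has the same such limits as a causal Bernoulli shift obeying both bounds.

Non-classical limits for stationary maxima are of course known. O'Brien, Torfs and Vervaat (1990) \cite{OTV} described the possible limits as self-similar stationary random sup measures, and long memory examples are given by Lacaux and Samorodnitsky (2016) \cite{LS} and Durieu and Wang (2018) \cite{DW}. For Gaussian sequences, Mittal and Ylvisaker (1975) \cite{MY} found a transition at correlations of order $1/\log r$. What is new here is the critical rate for weak dependence coefficients, and the realization of all extremal behaviours just above it.

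Section \ref{wd} recalls the coefficients and defines the critical rate for a general marginal. Section \ref{max} treats the regimes below, at and above this rate; it also replaces the exponents of \cite{DJL} by the optimal ones. Section \ref{sub} draws the consequences for subsampling. All proofs are given in Section \ref{proofs}.

\section{Weak dependence}\label{wd}

Let $X=(X_t)_{t\in\Z}$ be a real strictly stationary sequence with continuous distribution function $F$. Put $\bar F=1-F$, $Q(p)=F^{\leftarrow}(1-p)$ and $M_n=\max(X_1,\ldots,X_n)$. Lipschitz constants refer to the $\ell^1$ norm.

\begin{Def}[\cite{DL,df}]
For $r\ge1$, consider the supremum of
\[
\big|\Cov\big(f(X_{s_1},\ldots,X_{s_u}),g(X_{t_1},\ldots,X_{t_v})\big)\big|\big/\Psi(f,g)
\]
over $u,v\ge1$, indices $s_1\le\cdots\le s_u\le t_1-r$, $t_1\le\cdots\le t_v$, and non-constant measurable $f,g$ bounded by $1$ with $\Psi(f,g)<\infty$. It is denoted by
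\[
\begin{array}{ll}
\theta(r)&\mbox{if }\Psi=v\Lip g,\\
\eta(r)&\mbox{if }\Psi=u\Lip f+v\Lip g,\\
\kappa(r)&\mbox{if }\Psi=uv\Lip f\,\Lip g,\\
\lambda(r)&\mbox{if }\Psi=u\Lip f+v\Lip g+uv\Lip f\,\Lip g.
\end{array}
\]
\end{Def}

We have $\eta\le\theta$ and $\lambda\le\kappa$. Sufficient conditions will be stated for $\eta$ and $\lambda$, and counterexamples for $\theta$ and $\kappa$, so that each result covers all four coefficients.

Our usual assumption on the marginal is the following.

\medskip\noindent\textbf{(A)} \emph{$F$ is continuous, $\E|X_0|<\infty$, and for some $\gamma<1$, $u_n>0$ and $v_n$,}
\[
n\bar F(w_n(x))\to\tau(x):=(1+\gamma x)^{-1/\gamma}\quad\mbox{\emph{if} }1+\gamma x>0,\qquad w_n(x)=v_n+x/u_n.
\]
For $\gamma=0$, read $\tau(x)=e^{-x}$. Thus $F$ is attracted to the extreme value law $G_\gamma=e^{-\tau}$. The \emph{critical rate} is
\[
\rho(r)=\E\big(X_0-Q(1/r)\big)_+=\int_{Q(1/r)}^\infty\bar F(x)\,dx,\qquad r\ge2.
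\]
Under (A), the classical asymptotics of the mean excess (see Chapter 1 of \cite{dHF}) show that $\rho$ varies regularly with index $\gamma-1<0$, and that
\begin{equation}
\rho(n)\sim\frac1{(1-\gamma)\,nu_n}.\label{rho}
\end{equation}

\begin{Ex}\label{ex}
\begin{itemize}
\item If $\bar F(x)=(1-x)^c$ on $[0,1]$, then $\rho(r)=r^{-1-1/c}/(1+c)$.
\item For the standard exponential law, $\rho(r)=1/r$. For the standard normal law, $\rho(r)\sim1/(r\sqrt{2\log r})$.
\item If $\bar F(x)=x^{-a}$ on $[1,\infty)$ with $a>1$, then $\rho(r)=r^{1/a-1}/(a-1)$.
\end{itemize}
\end{Ex}

\section{Convergence of extremes}\label{max}

\subsection{Below the critical rate}

Theorem 5 of \cite{DPR} asks for sequences $l_n=o(a_n)$ and $a_n=o(n)$ such that
\[
\frac n{a_n}[nu_n\eta(l_n)]^{1/2}\to0\quad\mbox{or}\quad
\frac n{a_n}\Big([nu_n\lambda(l_n)]^{1/2}\vee[na_nu_n^2\lambda(l_n)]^{1/3}\Big)\to0.
\]
It concludes that $\P(M_n\le w_n(x))\to G_\gamma^\vartheta(x)$, given a smoothness condition on $F$ and O'Brien's condition
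\begin{equation}
\frac{\P(M_{a_n}>w_n(x))}{a_n\bar F(w_n(x))}\to\vartheta\in(0,1].\label{ob}
\end{equation}
Under (A), sequences meeting the rate requirement exist exactly when $\eta=o(\rho)$ or $\lambda=o(\rho^2)$, respectively. One implication follows from (\ref{rho}) and monotonicity of the coefficients. For the other, let $l_n/n$ and then $a_n/n$ tend to zero slowly enough. Part (i) below is therefore essentially the result of \cite{DPR}.

Recall that a distribution function $G$ is a \emph{phantom distribution function} for $X$ if $\sup_z|\P(M_n\le z)-G^n(z)|\to0$.

\begin{theo}[Subcritical rates]\label{below}\strut
\begin{itemize}
\item[(i)] Assume (A), and $\eta=o(\rho)$ or $\lambda=o(\rho^2)$. Then condition $D(w_n(x))$ holds whenever $1+\gamma x>0$. If $\P(M_n\le w_n(x))$ converges for one such $x$, it converges to $G_\gamma^\vartheta(x)$ for all of them, with some $\vartheta\in[0,1]$.
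\item[(ii)] Assume instead that $\sup_x\{F(x+h)-F(x)\}\le Ch^c$ for all $h>0$, where $0<c\le1$. If
\[
\eta(r)=o(r^{-1-1/c})\qquad\mbox{or}\qquad\lambda(r)=o(r^{-2-2/c}),
\]
then $X$ has a continuous phantom distribution function.
\end{itemize}
\end{theo}

For comparison, Theorems 4.7--4.9 of \cite{DJL} require decay exponents larger than $\frac{1+\sqrt5}2(1+1/c)$ for $\theta$, than $2(1+1/c)$ for $\eta$, and than $(1+\sqrt5)(1+2/c)$ for $\kappa$.

\subsection{At the critical rate}

\begin{theo}[Critical rate]\label{at}
Assume (A) and let $0<\varepsilon\le1/4$. There is a stationary sequence with marginal $F$ such that
\[
\theta(r)\le\varepsilon\rho(r),\qquad\kappa(r)\le\varepsilon^2\rho(r)^2\qquad(r\ge2),
\]
and such that (\ref{ob}) holds with $\vartheta=1$ for every $a_n=o(n)$, while $u_n(M_n-v_n)$ converges in distribution to a continuous law which is not of extreme value type. This sequence has no phantom distribution function.
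\end{theo}

Hence $o$ cannot be replaced by $O$ in Theorem \ref{below}(i), even with a small constant. By the first case of Example \ref{ex}, the same is true of Theorem \ref{below}(ii) for every $c\in(0,1]$. The limit law is given explicitly in (\ref{psi}).

\subsection{Above the critical rate}

For $s<s'$ and $\tau>0$, define the exceedance counts
\[
N_n(s,s',\tau)=\#\{t\in(ns,ns']:\ \bar F(X_t)\le\tau/n\}.
\]

\begin{Def}\label{same}
Two stationary sequences with marginal $F$ have \emph{the same extremes} if, for every finite family of triples $(s_i,s_i',\tau_i)$, the total variation distance between their respective laws of $(N_n(s_i,s_i',\tau_i))_i$ tends to $0$.
\end{Def}

No limit is assumed to exist. Under (A), the definition implies that the two values of $\P(M_n\le w_n(x))$ differ by $o(1)$ whenever $1+\gamma x>0$. The same holds jointly for upper order statistics and for maxima over several intervals.

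\begin{theo}[Universality]\label{above}
Assume (A). Let $X^\circ$ be any stationary sequence with marginal $F$, and let $\omega(r)\to\infty$. There is a causal Bernoulli shift $X$ with marginal $F$ which has the same extremes as $X^\circ$ and satisfies
\begin{equation}
\theta(r)=O\big(\omega(r)\rho(r)\big),\qquad\kappa(r)=O\big(\omega(r)\rho(r)^2\big).\label{rates}
\end{equation}
\end{theo}

\begin{Rem}[discussing assumptions]\strut
\begin{itemize}
\item \emph{The condition $\omega\to\infty$ is needed. The proof of Theorem \ref{subs} exhibits an $X^\circ$ whose extremes are shared by no sequence with $\eta=O(\rho)$ or $\lambda=O(\rho^2)$.}
\item \emph{Definition \ref{same} concerns the levels $w_n(x)$. If $X^\circ$ has extremal index zero, its maximum lives on a lower scale, about which we claim nothing. Nor do we treat the case $\gamma\ge1$.}
\end{itemize}
\end{Rem}

\section{Subsampling the distribution of the maximum}\label{sub}

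Let $\widehat{\mathbb H}_{b,n}(z)$ be the proportion of blocks of length $b$ in $X_1,\ldots,X_n$ whose maximum is at most $z$. The blocks may be either all the overlapping ones or the $\lfloor n/b\rfloor$ non-overlapping ones. The critical rate is also the slowest one under which every block length $b\to\infty$, $b=o(n)$, is guaranteed to work.

\begin{theo}[Subsampling]\label{subs}
Assume (A). The following hold for both schemes.
\begin{itemize}
\item[(i)] Let $\eta=O(\rho)$ or $\lambda=O(\rho^2)$. If $1+\gamma x>0$ and $\P(M_n\le w_n(x))\to\mathbb H(x)$, then $\widehat{\mathbb H}_{b,n}(w_b(x))\to\mathbb H(x)$ in probability whenever $b\to\infty$ and $b=o(n)$.
\item[(ii)] Let $\omega(r)\to\infty$. There are a stationary sequence with marginal $F$ satisfying (\ref{rates}), and block lengths $b\to\infty$ with $b=o(n)$, such that $u_n(M_n-v_n)$ has the limit law $\mathbb H=(G_\gamma+G_\gamma^{1/2})/2$ but $\widehat{\mathbb H}_{b,n}(w_b(0))$ does not converge in probability to $\mathbb H(0)$.
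\end{itemize}
\end{theo}

\begin{Rem}
\emph{For the sequence of Theorem \ref{at}, subsampling is thus consistent although no extreme value law fits the limit. Theorem \ref{subs} is about convergence in probability with known normalization. Theorem 6 of \cite{DPR} concerns almost sure convergence with estimated normalization, under stronger conditions.}
\end{Rem}

\section{Proofs}\label{proofs}

The letter $C$ denotes constants which may change from line to line. Under (A), put $A=2-\gamma$. Potter's bounds for regularly varying functions give
\begin{equation}
C^{-1}(s/r)^{A}\le\rho(r)/\rho(s)\le C(s/r)^{(1-\gamma)/2},\qquad2\le s\le r.\label{potter}
\end{equation}

\subsection{Proof of Theorem \ref{below}}

Let $\Delta(m,r,z)$ be the supremum of $|\Cov(\1\{\max_IX_t\le z\},\1\{\max_JX_t\le z\})|$ over sets $I,J$ with at most $m$ elements and $\min J-\max I\ge r$. We smooth the indicators as in \cite{DPR}. Let $\varphi(y)=1\wedge(1-y)_+$. The function $\varphi((\max_Ix_t-z)/h)$ is $1/h$-Lipschitz. It dominates the corresponding indicator, and the difference has mean at most $m\{F(z+h)-F(z)\}$. Hence
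\begin{equation}
\Delta(m,r,z)\le2m\{F(z+h)-F(z)\}+\min\Big\{\frac{2m}h\eta(r),\Big(\frac{2m}h+\frac{m^2}{h^2}\Big)\lambda(r)\Big\}.\label{smooth}
\end{equation}

(i) Take $z=w_m(x)$ and $h=\delta/u_m$, use (\ref{rho}), and let $m\to\infty$ and then $\delta\to0$. We obtain
\begin{equation}
\Delta(m,r,w_m(x))\to0\quad\mbox{if }m\to\infty\mbox{ and }\frac{\eta(r)}{\rho(m)}\wedge\frac{\lambda(r)}{\rho(m)^2}\to0.\label{star}
\end{equation}
This applies to $r=\lceil\varepsilon m\rceil$ for every $\varepsilon>0$, and hence to some $r=o(m)$. That is condition $D(w_m(x))$. By Theorem 3.7.1 of \cite{LLR}, the upper and lower limits of $\P(M_n\le w_n(x))$ are then $e^{-\vartheta\tau(x)}$ and $e^{-\vartheta'\tau(x)}$, with $0\le\vartheta\le\vartheta'\le1$ independent of $x$. The assertion follows.

(ii) Choose $z_n$ with $\P(M_n\le z_n)=1/2$. By Theorem 2.3 of \cite{DJL}, it suffices to prove that for every $T>0$,
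\begin{equation}
\sup_{p+q\le Tn}\big|\P(M_{p+q}\le z_n)-\P(M_p\le z_n)\P(M_q\le z_n)\big|\to0.\label{BT}
\end{equation}
Fix an integer $k$ and put $l=\lfloor n/2k\rfloor$. Taking $h=\delta n^{-1/c}$ in (\ref{smooth}) shows that $\Delta(Tn,l,z_n)\to0$ for every $T$. The set $\{1,\ldots,n\}$ contains $k$ blocks of length $l$ separated by gaps of length $l$, so
\[
1/2\le\P(M_l\le z_n)^k+o(1).
\]
The difference in (\ref{BT}) is a covariance of two indicators. Removing the last $p\wedge l$ indices from $\{1,\ldots,p\}$ changes it by at most $\P(M_l>z_n)$. The upper limit in (\ref{BT}) is therefore at most $1-2^{-1/k}$. Let $k\to\infty$.\hfill$\square$

\subsection{Proof of Theorem \ref{at}}

Let $\mathbb W$ be Gaussian white noise on $\R\times(0,\infty)$, in a version which is continuous on rectangles. Set
\[
S(t,y)=\mathrm{sign}\,\mathbb W\big((t-\tfrac1{2y},t]\times(y,2y]\big),\qquad
\Lambda_t(p)=p+\varepsilon\int_p^{2p}S(t,y)\1\{y\le1\}\,dy.
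\]
Each $\Lambda_t$ is a distribution function on $[0,1]$, with density at least $1-3\varepsilon$, and $\E\Lambda_t(p)=p$. Take iid uniform variables $\zeta_t$ independent of $\mathbb W$, and put $X_t=Q(\Lambda_t^{-1}(\zeta_t))$. This sequence is stationary with marginal $F$.

\medskip\noindent\underline{Dependence coefficients.} Let $\mathcal G$ be generated by the noise on $\R\times(0,1/r]$. A rectangle in the definition of $S$ which reaches above $1/r$ has width less than $r$. Hence $(X_t)_{t\le0}$ and $(X_t)_{t\ge r}$ are independent given $\mathcal G$.

Define $\Lambda_t'$ and $X_t'$ as above, with the same $\zeta_t$ but with $\1\{1/r\le y\le1\}$ in the integral. Then $X'$ is independent of $\mathcal G$, and $|\Lambda_t(p)-\Lambda'_t(p)|\le\varepsilon p\1\{p<1/r\}$. The coupling is monotone, so
\[
\E\big(|X_t-X_t'|\,\big|\,\mathbb W\big)=\int\big|\Lambda_t(\bar F(x))-\Lambda_t'(\bar F(x))\big|\,dx\le\varepsilon\rho(r).
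\]
For a function $g$ of $v$ coordinates, $\E(g|\mathcal G)$ is thus within $\varepsilon\rho(r)v\Lip g$ of the constant $\E g(X')$. Since $\Cov(f,g)=\Cov(\E(f|\mathcal G),\E(g|\mathcal G))$, both bounds follow from the Cauchy--Schwarz inequality.

\medskip\noindent\underline{Limit law.} For $t\ne0$ we have $\P(X_0>z,X_t>z)\le(1+\varepsilon)^2\bar F(z)^2$. Bonferroni's inequality then gives (\ref{ob}) with $\vartheta=1$.

Put $Y_s=\int_1^2S(s,y)\,dy$. This process is stationary, centered and bounded by $1$. By the arcsine formula for Gaussian signs, its covariance is continuous, non-negative, and positive at $0$. The map $(t,y)\mapsto(t/p,py)$ preserves area, so for $p\le1/2$ the sequence $(\Lambda_t(p))_t$ has the law of $(p+\varepsilon pY_{tp})_t$. If $n\bar F(z_n)\to\tau\in(0,\infty)$, convergence of Riemann sums in $L^2$ gives
\begin{equation}
\P(M_n\le z_n)=\E\prod_{t=1}^n\big(1-\Lambda_t(\bar F(z_n))\big)\to\psi(\tau):=\E\exp\Big(-\tau-\varepsilon\int_0^\tau Y_s\,ds\Big).\label{psi}
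\end{equation}
The integral is centered, non-degenerate and bounded by $\tau$. With Jensen's inequality, this yields
\begin{equation}
1-\varepsilon\le\frac{-\log\psi(\tau)}\tau<1,\qquad\lim_{\tau\to0}\frac{-\log\psi(\tau)}\tau=1.\label{ratio}
\end{equation}
So $u_n(M_n-v_n)$ has the continuous limit law $\mathbb H(x)=\psi(\tau(x))$, whose support is that of $G_\gamma$.

Suppose that $\mathbb H$ is of extreme value type. As the supports agree, $\log\mathbb H/\log G_\gamma$ has the form $a|x-x_*|^{a'}$ on a half-line with endpoint $x_*$, or $ae^{a'x}$ on $\R$. It is bounded away from $0$ and $\infty$, hence constant, which contradicts (\ref{ratio}). Finally, a phantom distribution function would force $\psi(2\tau)=\psi(\tau)^2$ for all $\tau$, which also contradicts (\ref{ratio}).\hfill$\square$

\subsection{Proof of Theorem \ref{above}}

We work with points $(t,x)\in\Z\times(0,\infty)$, where $t$ is the \emph{column} and $x$ is the \emph{level}. Low levels will correspond to large observations.

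The construction has two layers. The first is a process of \emph{requests}, which imitates the extremes of $X^\circ$ but whose points at level $x$ are determined within a time slightly longer than $1/x$. Simply inserting an extreme at each request would move an observation from the bulk to the tail, which a Lipschitz function detects too easily. The second layer therefore hides each requested point in a cloud of somewhat less extreme points.

Let $(h_k)$ be a non-decreasing sequence of integers with $h_1=1$, $h_{2k}\le h_k+1$ and $h_k\to\infty$. It may grow as slowly as we wish, and is chosen at the end of Section \ref{cov}. Set
\[
d_k=2^{h_k},\qquad L_k=2^k/d_k,\qquad B_k=(2^{-k},2^{1-k}].
\]
Then $d_k\le2(k/K)d_K$ for $k\ge K$, and in particular $2\le d_k\le4k$. We use the \emph{bands} $B_k$ only for $k\ge20$, so the $L_k$ are integers.

\subsubsection{The requests}

\begin{Lemma}[Localization]\label{loc}
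There are independent inputs $\xi_{j,s}$ ($j\ge20$, $s\in\Z$), identically distributed in $s$, and a point process $R$ on $\Z\times\bigcup_{k\ge20}B_k$, possibly with multiple points, which is a shift-equivariant function of the inputs and has the following properties.
\begin{itemize}
\item[(R1)] Any $2^k$ consecutive columns contain at most $2d_k$ points of band $k$.
\item[(R2)] In each column, the mean measure has a density between $1-1/d_k$ and $1$ on $B_k$.
\item[(R3)] The points of band $k$ in column $t$ depend only on the $\xi_{j,s}$ with $k\le j<k+h_k$ and $t-2^{j+1}<s\le t$.
\item[(R4)] Fix an integer $T\ge1$. For each large $k$ there is a copy $\widetilde U$ of $(\bar F(X^\circ_t))_t$ such that, with probability tending to $1$ as $k\to\infty$, $R$ coincides with $\sum_t\delta_{(t,\widetilde U_t)}$ on $[-T2^k,T2^k]\times\bigcup_{|k'-k|\le T}B_{k'}$.
\end{itemize}
\end{Lemma}

\begin{proofl}
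We use min-wise selection, a device due to Broder \cite{B}. Let $\xi_{j,s}$ consist of three independent objects: an exponential variable $e_{j,s}$ of rate $2^{-j}$, a copy $U^{j,s}$ of $(\bar F(X^\circ_t))_t$, and a uniform variable $\zeta_{j,s}$. For each $(k,t)$, let $(j,s)$ minimize $e_{j,s}$ over
\[
\mathcal S_{k,t}=\{(j,s):\ k\le j<k+h_k,\ t-2^j<s\le t\}.
\]
If $U^{j,s}_{t-s}\in B_k$, place a raw point at $(t,U^{j,s}_{t-s})$. In each column, raw points have Lebesgue mean measure on $B_k$.

Discard a raw point of band $k$ in column $t$ if the columns $(t-2^k,t]$ contain more than $d_k$ raw points of that band. Let $\ell_k$ be the mean measure on $B_k$ of the points discarded from one column. We restore this mass by rare batches. Using $\zeta_{k,t}$, propose in column $t$, with probability $\ell_k(B_k)/d_k\le2^{-k}/d_k$, a batch of $d_k$ points at a common level with law proportional to $\ell_k$. Keep the batch if none of band $k$ was proposed in $(t-2^k,t)$. This has probability at least $1-1/d_k$.

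Let $R$ consist of the remaining raw points and the kept batches. Then (R2) and (R3) hold. In $2^k$ consecutive columns, band $k$ has at most one kept batch, and at most $d_k$ remaining raw points, as one sees by looking at the last of them. This is (R1).

For (R4), consider the sets $\mathcal S_{k',t}$ with $|k'-k|\le T$ and $|t|\le T2^k$. For large $k$ we have $|h_{k'}-h_k|\le1$. The total rates of their union and of their intersection are respectively at most and at least
\[
\sum_{j=k-T}^{k+T+h_k}(1+2T2^{k-j})\qquad\mbox{and}\qquad\sum_{j=k+T}^{k-T+h_k-2}(1-2T2^{k-j}).
\]
Both sums are $h_k+O_T(1)$. With probability tending to $1$, the minimizer $(j,s)$ over the union therefore lies in the intersection, and is selected by all these $(k',t)$. Put $\widetilde U_t=U^{j,s}_{t-s}$. It has the required law, because the copies are stationary and independent of the exponential variables.

Finally, the expected number of raw points of band $k'$ in $[-T2^k-2^{k'},T2^k]$ is $O_T(1)$, and that of proposed batches is $O_T(1/d_{k'})$. By Markov's inequality, with probability tending to $1$ nothing is discarded or added in the region considered.
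\end{proofl}

\subsubsection{Hiding a point in a Poisson cloud}

We consider locally finite configurations on $[0,\infty)$ whose points carry iid uniform marks in a finite set $W$. Let $P$ be the law of the unit rate Poisson process, marked in this way. For a function $g$ of marked configurations, let $[g]$ be the infimum of $|W|^{-1}\sum_{t\in W}\beta_t$ over all $(\beta_t)$ such that moving one point with mark $t$ from $y$ to $y'$ changes $g$ by at most $\beta_t(1+y\vee y')^{2A}$.

The next lemma forces a point at $0$ with high probability, at the price of moving points rather than creating one. It represents a law as a signed mixture of laws with independence properties, an idea familiar from finite versions of de Finetti's theorem \cite{KS}.

\begin{Lemma}[Screening]\label{screen}
For each $m\ge1$ there is a law $\Gamma_m$ on configurations with the following properties. There is one point at $0$ with probability $\alpha_m$, and none otherwise, where $\alpha_m\to1$ as $m\to\infty$. The mean measure on $(0,\infty)$ is at most $2\,dy$. Moreover, let $f,g$ be bounded by $1$ and depend only on the points with marks in two disjoint subsets of $W$, respectively. Then
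\begin{equation}
|\Gamma_mg-Pg|\le Cm^{2A}[g],\qquad|\Cov_{\Gamma_m}(f,g)|\le Cm^{4A}(1\wedge[f])\,[g],\label{scr}
\end{equation}
where $C$ depends only on $A$.
\end{Lemma}

\begin{proofl}
For $j\ge0$, set
\[
m_j=2^jm,\qquad\delta_j=m_j^{-1/3}/20,\qquad q_j=4m_j\exp(-m_j^{1/3}/100).
\]
Let $P_j$ be the Poisson law with intensity $1+\delta_j$ on $(0,m_j]$, $1-\delta_j$ on $(m_j,2m_j]$, and $1$ elsewhere. Let $P^+$ be obtained from $P$ by adding a point at $0$, and $P^-$ by adding an independent point uniform on $(0,m]$. Define
\begin{equation}
\Gamma_m=\alpha_m\Big\{(1+m^{-1/3})P+\sum_{j\ge0}q_jP_j+P^+-P^-\Big\},\qquad\alpha_m^{-1}=1+m^{-1/3}+\sum_{j\ge0}q_j.\label{Gamma}
\end{equation}
This signed measure has total mass $1$, and $\alpha_m\to1$.

We first show that it is positive. Write $N(y)$ for the number of points in $(0,y]$. The densities of $P^-$ and $P_j$ with respect to $P$ are $N(m)/m$ and
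\[
Z_j=(1+\delta_j)^{N(m_j)}(1-\delta_j)^{N(2m_j)-N(m_j)}.
\]
It suffices to prove that, $P$-almost surely,
\begin{equation}
N(m)/m\le1+m^{-1/3}+\sum_jq_jZ_j.\label{pos}
\end{equation}
We may suppose that $N(m)>m+m^{2/3}$. By Chebyshev's inequality and the Borel--Cantelli lemma, there is then a last $j$ with $N(m_j)>m_j+m_j^{2/3}$. For this $j$,
\[
N(2m_j)\le2m_j+(2m_j)^{2/3}\le4m_j,\qquad2N(m_j)-N(2m_j)\ge(2-2^{2/3})m_j^{2/3}\ge\tfrac25m_j^{2/3}.
\]
Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
\[
\log Z_j\ge\tfrac25\delta_jm_j^{2/3}-4\delta_j^2m_j=m_j^{1/3}/100.
\]
Thus $q_jZ_j\ge4m_j\ge N(m)$, which proves (\ref{pos}). The assertions on the point at $0$ and on the mean measure can now be read from (\ref{Gamma}).

To prove (\ref{scr}), center $f$ and $g$ under $P$; they are then bounded by $2$. One passes from $P$ to $P_j$ by moving each point of $(m_j,2m_j]$ down by $m_j$ with probability $\delta_j$. One passes from $P^-$ to $P^+$ by moving a single point. The marks being uniform,
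\[
|P_jg|\le m_j(1+2m_j)^{2A}[g],\qquad|P^+g-P^-g|\le(1+m)^{2A}[g],
\]
and likewise for $f$. As $\sup_m\sum_jq_jm_j^{4A+2}<\infty$, the first bound follows.

Under $P$ and under each $P_j$, the variables $f$ and $g$ are independent. Under $P^\pm$ they are independent given the added point. That point affects at most one of them, so the other still has mean zero. Hence $P(fg)=P^\pm(fg)=0$, and
\[
\Cov_{\Gamma_m}(f,g)=\alpha_m\sum_jq_j\,(P_jf)(P_jg)-(\Gamma_mf)(\Gamma_mg).
\]
The preceding estimates, together with $|P_jf|\le2$ and $|\Gamma_mf|\le2$, give the second bound.
\end{proofl}

\subsubsection{Construction of the sequence}

Put $\chi_k(y)=2^{-k}d_k^4(1+y)^2$, and let $\nu_k$ be the image under $\chi_k$ of the measure $dy/L_k$ on $(0,\infty)$. The \emph{window} of a request $(s,p)$ of band $k$ is $W=\{s+1,\ldots,s+L_k\}$. By (R1), the number $n_{k,t}$ of windows of band $k$ containing $t$ is at most $2d_k$. Given $R$, let $\Pi$ be the superposition of the following independent pieces.
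\begin{itemize}
\item For each request $(s,p)$ of band $k$, draw a \emph{cloud} with law $\Gamma_{d_k}$ and marks in its window. A point at $0$ with mark $t$ gives the \emph{primary} point $(t,p)$. A point at $y>0$ with mark $t$ gives the point $(t,\chi_k(y))$.
\item For each $k\ge20$ and $t\in\Z$, draw a Poisson process in column $t$ with intensity $(2d_k-n_{k,t})\nu_k$.
\end{itemize}
This definition makes sense for every configuration $R$ satisfying (R1). By superposition of Poisson processes,
\begin{equation}
\mbox{deleting a request amounts to drawing its cloud from $P$ instead of $\Gamma_{d_k}$.}\label{delete}
\end{equation}

Given $R$, the expected number of non-primary points in $\{0\}\times(0,x]$ is at most
\begin{equation}
\sum_{k\ge20}4d_k\nu_k((0,x])\le4x\sum_{k\ge20}(2^kx)^{-1/2}\1\{2^kx\ge d_k^4\}.\label{second}
\end{equation}
This is less than $1/4$ for $x=2$. It is $o(x)$ as $x\to0$, because the series is dominated by a geometric one whose first term is at most $d_k^{-2}$ for some $k\ge\log_2(1/x)$.

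Let $\mu_x$ be the conditional mean number of primary points in $\{0\}\times(0,x]$. By (R2) and Lemma \ref{screen}, $\E\mu_x\le2^{-19}$ for all $x$, and $\E\mu_x\sim x$ as $x\to0$. Also, uniformly in $R$,
\begin{equation}
\mu_x\le\sum_{k:\,2^{-k}<x}2d_k/L_k\to0\qquad(x\to0).\label{prim}
\end{equation}
Different clouds are conditionally independent, so there is at least one such point with conditional probability at least $\mu_x(1-\mu_x)$.

Take iid variables $V_t$, uniform on $[1,2]$ and independent of everything else. Set
\[
E_t=V_t\wedge\inf\{x:(t,x)\in\Pi\},\qquad\pi(x)=\P(E_0\le x).
\]
The mean measure of $\Pi$ in a column has no atom, so $\pi$ is continuous. The estimates above show that $0<\pi<1$ on $(0,2)$, and that
\begin{equation}
\pi(x)\sim\E\,\Pi(\{0\}\times(0,x])\sim x\qquad(x\to0).\label{pi}
\end{equation}
We define
\[
X_t=\Phi(E_t),\qquad\Phi=Q\circ\pi.
\]
Then $X_t$ has law $F$, and $\bar F(X_t)=\pi(E_t)$. Attach to time $s$ the inputs $\xi_{j,s}$, the variable $V_s$, the randomness used for the clouds of the requests in column $s$, and that used for the Poisson processes in column $s$. This exhibits $X$ as a causal Bernoulli shift.

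Column $0$ has no point in $(0,2]$ with probability at least $1/2$, so $\E|\Phi(V_0)|\le2\E|X_0|$. The function $\bar\Phi(x)=\E\Phi(x\wedge V_0)$ is therefore finite and non-increasing on $(0,\infty]$.

\begin{Lemma}\label{cost}
For $0<x\le1/2$ and $z\ge1$, we have $\bar\Phi(x)-\bar\Phi(zx)\le Cz^A\rho(1/x)/x$.
\end{Lemma}

\begin{proofl}
Choose $x_0\le1/4$ such that $y/2\le\pi(y)\le2y$ for $y\le x_0$. If $zx\le x_0$, Markov's inequality and (\ref{potter}) give
\[
\bar\Phi(x)-\bar\Phi(zx)\le Q(x/2)-Q(2zx)\le\frac2x\,\rho\Big(\frac1{2zx}\Big)\le Cz^A\frac{\rho(1/x)}x.
\]
If $zx>x_0$, bound the left side by $(\bar\Phi(x)-\bar\Phi(x_0))_++\bar\Phi(x_0)-\bar\Phi(\infty)$. The first term has just been estimated. The rest is a constant, while $z^A\rho(1/x)\ge x_0^Ax^{-A}\rho(1/x)\ge C^{-1}$ by (\ref{potter}).
\end{proofl}

\subsubsection{Covariance bounds}\label{cov}

Let $f$ and $g$ be as in the definition of the coefficients. They depend on index sets $I$ and $J$ with $\min J-\max I\ge r$. Let $g_t$ be $\Lip g$ times the number of occurrences of $t$ among $t_1,\ldots,t_v$, and write $|g|=\sum_tg_t=v\Lip g$. Define $|f|=u\Lip f\le\infty$ similarly. For large $r$, put
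\[
j_r=\lfloor\log_2r\rfloor-2,\qquad K=j_r-h_{j_r},\qquad\Sigma=\sum_{k\ge K}d_k^{8A+2}\rho(2^k).
\]
We shall prove that
\begin{equation}
|\Cov(f,g)|\le C\,(1\wedge\Sigma|f|)\,\Sigma|g|.\label{goal}
\end{equation}

Given $\Pi$, the variables $f$ and $g$ are independent. We may thus integrate out the $V_t$ and regard $f$ and $g$ as functions of $\Pi$ on $I\times(0,2]$ and $J\times(0,2]$. Since $\Phi(a\wedge a')=\Phi(a)\vee\Phi(a')$, moving a point of column $t$ from level $x$ to level $x'$ changes $g$ by at most $g_t|\bar\Phi(x)-\bar\Phi(x')|$, whatever the other points are.

In a cloud of band $k$, a point at $y\ge0$ has its level in $[2^{-k},\chi_k(y)]$. Consider $g$ as a function of one such cloud, with window $W$, each other piece being either fixed or integrated out. Lemma \ref{cost} with $x=2^{-k}$ and $z=d_k^4(1+y\vee y')^2$ gives
\begin{equation}
[g]\le Cd_k^{4A+1}\rho(2^k)\sum_{t\in W}g_t.\label{sens}
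\end{equation}
The same holds for $f$ when it is Lipschitz. We now bound the two terms of
\[
\Cov(f,g)=\E\,\Cov(f,g\,|\,R)+\Cov(\tilde f(R),\tilde g(R)),\qquad\tilde g(R)=\E(g|R),\quad\tilde f(R)=\E(f|R).
\]

\noindent\underline{First term.} Fix $R$ and enumerate the independent pieces of $\Pi$. Let $\mathcal F_i$ be generated by the first $i$ of them. By orthogonality of martingale increments, the conditional covariance is
\[
\sum_i\E\,\Cov\big(\E(f|\mathcal F_i),\E(g|\mathcal F_i)\,\big|\,\mathcal F_{i-1}\big).
\]
A term vanishes unless piece $i$ is a cloud whose window meets both $I$ and $J$. Such a window has length $L_k>r$, so $k\ge K$. It also contains $\max I$, so there are at most $2d_k$ of them in band $k$. By (\ref{scr}) and (\ref{sens}), the sum is bounded in absolute value by
\[
C\sum_{k\ge K}d_k^{4A+1}\big(1\wedge d_k^{4A+1}\rho(2^k)|f|\big)\,d_k^{4A+1}\rho(2^k)|g|\le C(1\wedge\Sigma|f|)\Sigma|g|.
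\]

\noindent\underline{Second term.} Let $R^{<k}$ consist of the requests in bands with index less than $k$. Only the requests whose windows meet $J$ affect $\tilde g$, and each band has finitely many of them. Delete those of band $k$ one at a time. Each $t$ lies in at most $2d_k$ of their windows, so (\ref{delete}), (\ref{scr}) and (\ref{sens}) give
\[
|\tilde g(R^{<k+1})-\tilde g(R^{<k})|\le Cd_k^{6A+2}\rho(2^k)|g|.
\]
By the bounds in (\ref{second}) and (\ref{prim}), the probability that the pieces with index at least $k$ put a point in $J\times(0,2]$ tends to $0$, uniformly in the requests. As $g$ is bounded, $\tilde g(R^{<k})\to\tilde g(R)$. Hence
\begin{equation}
|\tilde g(R)-\tilde g(R^{<K})|\le C\Sigma|g|.\label{trunc}
\end{equation}

Let $\mathcal G$ be generated by the $\xi_{j,s}$ with $j>j_r$. By (R3), $\tilde f(R)$ depends only on inputs with $s\le\max I$, and $\tilde g(R)$ only on inputs with $s>\min J-2^{j+2}$. For $j\le j_r$ these two sets of inputs are disjoint. So $\tilde f(R)$ and $\tilde g(R)$ are independent given $\mathcal G$, and their covariance equals that of their conditional expectations.

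Again by (R3), $R^{<K}$ is independent of $\mathcal G$. By (\ref{trunc}), $\E(\tilde g(R)|\mathcal G)$ is therefore within $C\Sigma|g|$ of a constant. Likewise $\E(\tilde f(R)|\mathcal G)$ is within $1\wedge C\Sigma|f|$ of a constant. This completes the proof of (\ref{goal}).

\medskip\noindent\underline{Choice of $(h_k)$.} By (\ref{goal}), $\theta(r)\le C\Sigma$ and $\kappa(r)\le C\Sigma^2$. We have $d_{K+i}\le2(1+i)d_K$ and $r/2^K\le8d_{j_r}$. The two inequalities in (\ref{potter}) thus give
\[
\Sigma\le Cd_K^{8A+2}\rho(2^K)\le Cd_{j_r}^{9A+2}\rho(r).
\]
The exponent depends only on $\gamma$. We choose $(h_k)$ increasing so slowly that $d_{j_r}^{18A+4}=O(\omega(r))$, and (\ref{rates}) follows.

\subsubsection{Comparison of the extremes}

Fix $(s,s',\tau)$ and put $\mathcal R_n=(ns,ns']\times(0,\tau/n]$.

The events $\{\pi(E_t)\le\tau/n\}$ and $\{E_t\le\tau/n\}$ are nested, and by (\ref{pi}) their probabilities differ by $o(1/n)$. Also $\Pi(\{t\}\times(0,\tau/n])-\1\{E_t\le\tau/n\}$ is, for $n>\tau$, a non-negative integer with mean $o(1/n)$. Hence $N_n(s,s',\tau)=\Pi(\mathcal R_n)$ with probability tending to $1$.

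Next we compare $\Pi(\mathcal R_n)$ with $R(\mathcal R_n)$. By (\ref{second}), the expected number of non-primary points in $\mathcal R_n$ is $o(1)$. Any other discrepancy comes from a request in $\mathcal R_n$ without a primary point, or from a request and its primary point of which exactly one lies in $\mathcal R_n$. A primary point has the level of its request and is displaced by at most $L_k$ columns. By (R2), the expected number of these requests is at most
\[
C\sum_{k:\,2^k>n/\tau}2^{-k}\big\{n(1-\alpha_{d_k})+L_k\wedge n\big\}
=C\sum_{k:\,2^k>n/\tau}\Big\{\frac n{2^k}(1-\alpha_{d_k})+\frac1{d_k}\wedge\frac n{2^k}\Big\}.
\]
This tends to $0$, since the weights $n2^{-k}$ decrease geometrically from at most $\tau$, and $d_k\to\infty$.

Finally, consider finitely many such rectangles. Apply (R4) with $k=\lfloor\log_2n\rfloor$ and $T$ large. Outside an event of probability $o(1)$, all the counts $R(\mathcal R_n)$ equal those of $\sum_t\delta_{(t,\widetilde U_t)}$, unless one of the two processes has a point of level at most $2^{-k-T}$ in one of the rectangles. That event has probability $O(2^{-T})$. Letting $n\to\infty$ and then $T\to\infty$ shows that $X$ and $X^\circ$ have the same extremes.\hfill$\square$

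\subsection{Proof of Theorem \ref{subs}}

(i) The estimator has mean $\P(M_b\le w_b(x))\to\mathbb H(x)$. Its variance is an average of covariances over pairs of blocks. The pairs at distance less than $\varepsilon n$ form a proportion at most $2\varepsilon+o(1)$. For the other pairs the covariance tends to $0$ uniformly, by (\ref{star}), because $\rho(\varepsilon n)/\rho(b)\to0$. So the variance tends to $0$.

(ii) Toss a fair coin. On heads, let $X^\circ$ be iid with law $F$, and set $\Theta=1$. On tails, let $X^\circ_t=\zeta_t\vee\zeta_{t-1}$ with $\zeta_t$ iid of distribution function $F^{1/2}$, and set $\Theta=1/2$. Let $X$ be any stationary sequence with marginal $F$ and the same extremes as $X^\circ$. Theorem \ref{above} provides one which satisfies (\ref{rates}).

We have $\P(M_n\le w_n(x))\to\E e^{-\Theta\tau(x)}=\mathbb H(x)$. Given the coin, $X^\circ$ is $1$-dependent. Hence, for each real $s>1$, as $b\to\infty$,
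\[
\Cov\Big(\1\{M_b\le w_b(0)\},\,\1\Big\{\max_{sb<t\le(s+1)b}X_t\le w_b(0)\Big\}\Big)\to\sigma^2:=\mathrm{Var}(e^{-\Theta})>0.
\]
Take $b=\lfloor n/q\rfloor$ with $q$ a fixed large integer. By dominated convergence, in both schemes,
\[
\liminf_{n\to\infty}\mathrm{Var}\,\widehat{\mathbb H}_{b,n}(w_b(0))\ge\sigma^2-C/q.
\]
Now let $q=q_n\to\infty$ slowly enough. Then $b\to\infty$, $b=o(n)$, and the variance is eventually at least $\sigma^2/2$. The estimator is bounded, so it cannot converge in probability to a constant. By (i), it follows also that $X$ satisfies neither $\eta=O(\rho)$ nor $\lambda=O(\rho^2)$.\hfill$\square$

\end{document}
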